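# Dimension-Free Minimax Regret for Clustering of Neural Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In Clustering of Neural Bandits, a recommender serves $n$ users with unknown non-linear reward functions, and each item splits the users into clusters separated by a gap $\gamma$. The regret bound of Ban et al. (2024) for this problem involves no dimension, but it depends on the loss of one network on all noisy rewards and generally grows linearly in the horizon $T$. We determine the optimal dimension-free regret up to logarithmic factors. Suppose there are $K$ arms per round and $q$ clusters per arm on average, and users arrive from an unknown distribution. We propose L-CNB, an algorithm based on gradient steps, whose regret on every context sequence is
$$O\big(\sqrt{TA^*}\big)+\widetilde O\Big(\sqrt R\,(qK)^{1/4}T^{3/4}+\frac R\gamma\sqrt{nKT}\Big).$$
Here $A^*$ is the noise-free error of fitting each user with a linearized network of norm $R$. A refined form of this bound is matched by a lower bound simultaneously in $T,K,n,q,\gamma,R,A^*$ and the noise level. When the clusters are large, a second, inefficient algorithm extends the guarantee to arbitrary function classes and to adaptively chosen users and contexts.

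## 1 Introduction

A recommender system learns about its users only through the items it shows them. Contextual bandits model this interaction: in each of $T$ rounds the learner picks an arm, observes its reward, and is compared with the best arm of that round. When there are many users, learning each one separately is expensive. Clustering of bandits reduces the cost by sharing feedback among users who agree [14, 15].

Ban et al. [4] introduced Clustering of Neural Bandits (CNB), in which the rewards are non-linear and the clusters change with the item. For sufficiently wide networks, their main theorem states that the algorithm M-CNB satisfies
$$\mathbf R_T\le\sqrt{qT\,S^*_{TK}+O(1)}+O\Big(\sqrt{qT\log(O(1)/\delta)}\Big).\tag{1}$$
Here $S^*_{TK}$ is the least squared loss that a single network near initialization attains on all $TK$ rewards. The bound allows arbitrary contexts and contains no effective dimension. However, $S^*_{TK}$ includes both the reward noise and the disagreement between users. In the wide limit, the right side of (1) is at least the entire reward of the optimal policy (Proposition 5.4). We ask what clustering can achieve without a dimension bound or regular contexts, and we answer this question up to logarithmic factors.

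**Methodology.** Our algorithm, Layered Clustering of Neural Bandits (L-CNB), addresses three difficulties.

1. *Clusters cannot be certified.* Without a dimension bound, confidence intervals may stay wide in every round. L-CNB groups users by uncertified coarse predictions, and the damage from wrong groupings is charged to the errors of those predictions.
2. *Users and clusters need different accuracies.* Each user is learned individually only to accuracy $\gamma/8$. Finer accuracy comes from meta-learners that pool the feedback of a cluster.
3. *Users explore different arms.* At each accuracy level, we cluster only the users for whom the arm is still a candidate. Each cluster is sampled at a rate inversely proportional to its mass.

**Theoretical analysis.** We prove three results.

1. *Upper bound* (Theorem 5.1). The regret of L-CNB is sublinear whenever the approximation error is. The instance-dependent term contains neither $q$ nor the noise, and it allows a separate model for each user. There is no condition on the network width or the cluster sizes.
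2. *Lower bound* (Theorem 5.2). Every term of the upper bound is necessary for the ReLU network of [4]. In particular, a term of order $\sqrt{nT}$ remains even with two large, well-separated clusters.
3. *Adaptive adversaries and arbitrary networks* (Theorem 5.3). For any function class, the $n$ users pay its entropy only at scale $\gamma$. Only $\widetilde O(q)$ representatives pay at finer scales.

Section 2 reviews related work and Section 3 defines the problem. Section 4 presents L-CNB, and Section 5 states the guarantees and compares them with (1). The proofs are in the appendices.

## 2 Related Work

**Clustering of bandits.** CLUB [14] clusters users with linear rewards under a minimum-eigenvalue condition on the contexts. Li et al. [18] weaken its assumptions and treat smoothed contexts. CAB [15] allows item-dependent clusters. It shares each reward with the estimated neighbors of the served user and averages their predictions, and we use both ideas. For uniform users and regular i.i.d. contexts in $\mathbb R^d$, its leading term is $\widetilde O(d\sqrt{qKT})$, while its bound can be vacuous on arbitrary contexts. Lee et al. [17] and Lu and Zhang [19] study fixed clusters on a fixed set of arms. Our initial estimation of arrival frequencies follows them.

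**Neural bandits.** NeuralUCB [24] has a regret bound in terms of the effective dimension of the neural tangent kernel (NTK). Deb et al. [10] show that this bound can be $\Omega(T)$. Their own single-user analysis assumes a positive definite NTK matrix, which excludes repeated contexts. Work following [4] considers loss of plasticity [21] and dueling feedback [22], and Wu and Amini [23] study kernel bandits with a known user graph.

For one user and a bounded norm, dimension-free rates of order $T^{3/4}$ go back to Abe, Biermann and Long [1]. Running SquareCB [12] with gradient descent separately for each user gives $O(K^{1/2}n^{1/4}T^{3/4})$ for constant $R$; see [11] for misspecification. This is the best earlier sublinear bound we know that assumes nothing about dimension or contexts. Our leading term replaces $K^{1/2}n^{1/4}$ with $(qK)^{1/4}$.

**Other related works.** Separating data into accuracy levels to preserve independence is due to Auer [3]; see also [9]. Lemma A.2(a) is the loss bound of [8] for gradient descent. Our lower bound builds on instances with a safe arm and a rare good arm, as in [13]. Theorem 5.3 uses Exp4.P [6] and sequential covers in the style of [5, 20].

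## 3 Problem: Clustering of Neural Bandits

Let $N=[n]$ be the set of users, and let $K,T\ge2$. In round $t$, the learner sees a user $u_t$ and unit vectors $x_{t,1},\dots,x_{t,K}\in\mathbb R^d$. Arm $i$ has reward
$$r_{t,i}=h_{u_t}(x_{t,i})+\zeta_{t,i}\in[0,1],$$
where the functions $h_u$ are unknown and take values in $[0,1]$, and the noise has conditional mean zero. The learner picks an arm $x_t$ and observes only its reward $r_t$.

**Definition 3.1 (Relative cluster).** The cluster of user $u$ at arm $x$ is $\mathcal N_u(x)=\{v\in N:h_v(x)=h_u(x)\}$. Let $q_{t,i}$ be the number of clusters at $x_{t,i}$, and let $q=\frac1{TK}\sum_{t,i}q_{t,i}$.

**Definition 3.2 ($\gamma$-gap).** An instance has gap $\gamma\in(0,1]$ if, at every offered arm $x$, users $u,v$ in different clusters satisfy $|h_u(x)-h_v(x)|\ge\gamma$.

As in [4, 15], we assume throughout that the instance has a known gap $\gamma$ and that the clusters are unknown. The goal is to minimize
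$$\mathbf R_T=\sum_{t=1}^T\Big(\max_i h_{u_t}(x_{t,i})-h_{u_t}(x_t)\Big).$$

Our efficient algorithm uses the following arrival model. Random arrivals are customary in this literature [14, 15, 18], although [4] does not assume them. Theorem 5.3 does without them.

**Assumption 3.3.** The arms form an arbitrary fixed sequence, revealed online. The pairs $(u_t,(\zeta_{t,i})_i)$ are independent across rounds, and each $u_t$ has the same unknown distribution $\pi$. Given $u_t$, each $\zeta_{t,i}$ is centered and $\sigma$-sub-Gaussian.

Contexts may repeat. Since the rewards lie in $[0,1]$, the value $\sigma=1/2$ is always valid.

**Notations.** We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$. For a confidence level $\delta\in(0,1)$, let $\iota=\log(10nKT^2/\delta)$. Given user weights $w_u$ and a set $C\subseteq N$, let $w(C)=\sum_{v\in C}w_v$ and $\operatorname{avg}_{v\in C}F(v)=\sum_{v\in C}w_vF(v)/w(C)$.

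## 4 Proposed Algorithm

L-CNB works with any feature map $\phi:\mathbb R^d\to\mathbb R^p$ satisfying $\|\phi(x)\|_2\le1$. In Section 5, $\phi$ is the normalized gradient of a network.

The algorithm has *levels* $\ell=1,\dots,\Lambda$, where $\Lambda=\lceil\log_2T\rceil$, and level $\ell$ aims at accuracy $\epsilon_\ell=2^{-\ell}$. Each level consists of one or two *stages*:

- Every level begins with a *user stage* of accuracy $\alpha=\max\{\epsilon_\ell,\gamma/8\}$.
- If $\epsilon_\ell<\gamma/8$, a *meta stage* of accuracy $\alpha=\epsilon_\ell$ follows.

Thus the last stage of level $\ell$ always has accuracy $\epsilon_\ell$. Number the stages $s=1,\dots,P$ in this order, so that $P\le2\Lambda$. Stage $s$ of level $\ell$ keeps a vector $\theta_s^u$ for each user and an epoch counter $j_s$. Its step size and budget are
$$\eta_s=\frac1{\iota\,(1+8\sigma^2/\alpha_s^2)},\qquad \tau_s=\frac{PR^2}{\eta_s\epsilon_\ell^2}.\tag{2}$$

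**User clustering.** For each arm, a stage partitions the users who still consider that arm into *cells*. At a user stage, the cells are singletons. At a meta stage, they are obtained by sorting the predictions of the preceding user stage into bins of width $\gamma/4$.

**Meta adaptation.** The meta-learner of a cell is the weighted average of its members' vectors. When a stage samples a reward, every member of the served cell takes a gradient step on it. No other stage uses that reward.

**Exploration.** A stage requests an arm for a user in cell $C$ at rate $2^{-j_s}/w(C)$. A user whose requests sum to more than one is *halted* and skips the later stages of that round. When a stage has spent the budget of its epoch, it restarts and halves its rates. This removes the need to know $q$.

**Algorithm 1: L-CNB.** Input: $T,\gamma,\sigma,\delta$ and $R\ge1$.

1. Play arbitrary arms for the first $T_0=\lceil\sqrt{nT}\rceil$ rounds, stopping if the horizon is reached. Let $w_u$ be the fraction of these rounds that served $u$, and let $N'=\{u:T_0w_u\ge2\iota\}$.
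2. Set $j_s=0$ and $\theta_s^u=0$ for all $s,u$.
3. For each round $t>T_0$:
   - Run Algorithm 2, and draw a stage $s=s_t$ uniformly from $[P]$.
   - If $u_t$ was live on entering stage $s$, use the requests of that stage to *sample* arm $i$ with probability $\rho_i^{u_t}/\max\{1,\sum_{i'}\rho_{i'}^{u_t}\}$. In all remaining cases, sample nothing.
   - If arm $i$ was sampled, play it. For every $v$ in the cell $C_i(u_t)$ of stage $s$, set
   $$\theta_s^v\leftarrow\theta_s^v-\eta_s\big(\langle\theta_s^v,\phi(x_t)\rangle-r_t\big)\phi(x_t).$$
   - If nothing was sampled, play the first arm of the final set $\mathcal A^{u_t}$.
   - For each stage $s'$ whose loads in its current epoch sum to at least $2^{j_{s'}}\tau_{s'}$, increase $j_{s'}$ by one and reset all $\theta^u_{s'}$ to zero.

**Algorithm 2: Sweep in round $t$.** Set $\mathcal A^u=[K]$ for all $u\in N$, and declare the users of $N'$ live. For $s=1,\dots,P$:

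1. For each arm $i$, let $U_i=\{u\text{ live}:i\in\mathcal A^u\}$. At a user stage, split $U_i$ into singletons. At a meta stage, split it by the value of $\lfloor4y_i^u/\gamma\rfloor$, using the predictions of stage $s-1$. Let $C_i(u)$ be the cell of $u$.
2. For $u\in U_i$, compute the prediction and the request
$$y_i^u=\operatorname{clip}_{[0,1]}\Big(\operatorname{avg}_{v\in C_i(u)}\langle\theta_s^v,\phi(x_{t,i})\rangle\Big),\qquad\rho_i^u=\frac{2^{-j_s}}{w(C_i(u))}.$$
For $u\notin U_i$, set $\rho_i^u=0$.
3. Record the *load* $\sum_uw_u\min\{1,\sum_i\rho_i^u\}$. Every user with $\sum_i\rho_i^u>1$ is halted and ceases to be live.
4. If $s$ is the last stage of level $\ell$, keep in $\mathcal A^u$, for each live $u$, only the arms with $y_i^u\ge\max_{i'\in\mathcal A^u}y_{i'}^u-2\epsilon_\ell$.

The sweep does not depend on $u_t$. A round takes $K$ evaluations of $\phi$ and $O(nKp\log T)$ further operations. This is within a logarithmic factor of the cost of M-CNB.

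## 5 Regret Analysis

We use the network of [4], with depth $L\ge2$ and width $m$:
$$f(x;\theta)=W_L\,\mathrm{ReLU}\big(W_{L-1}\cdots\mathrm{ReLU}(W_1x)\big).$$
At the initialization $\theta_0$, the weights are independent centered Gaussians, with variance $2/m$ in the hidden layers and $1/m$ in the last layer. The linearized network is given by
$$\phi(x)=\frac{\nabla_\theta f(x;\theta_0)}{\max\{\sqrt L,\|\nabla_\theta f(x;\theta_0)\|_2\}},\qquad\mathcal F_R=\{x\mapsto\langle\theta,\phi(x)\rangle:\|\theta\|_2\le R\}.$$
The reward functions need not belong to $\mathcal F_R$. Their approximation error is
$$A^*=\sum_{u\in N}\pi_u\min_{g\in\mathcal F_R}\sum_{t,i}\big(g(x_{t,i})-h_u(x_{t,i})\big)^2.$$
Finally, for $z\ge1$ let $\Psi_z=\sqrt{\sigma R}\,(zK)^{1/4}T^{3/4}$, and define
$$\Psi=\Psi_q+\min\Big\{\frac{\sigma R}\gamma\sqrt{nKT},\ \Psi_n\Big\}+R\sqrt{nKT}.$$

**Theorem 5.1.** *Under Assumption 3.3, for every width and initialization, L-CNB satisfies, with probability at least $1-\delta$,*
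$$\mathbf R_T\lesssim\sqrt{TA^*}+\iota^2\,\Psi.$$

The algorithm does not know $q$, $\pi$ or $A^*$. The next theorem shows that knowing them would improve the worst-case bound by at most logarithmic factors.

**Theorem 5.2.** *There are $c,R_0>0$, depending only on $L$, with the following property. Fix $K,T\ge2$, $n\ge3$, an integer $2\le q\le n$, $0<\gamma\le1/(4q)$, $\sigma\in[0,1/2]$, $R\ge R_0$ and $A\ge0$. Let $d$ be sufficiently large. With probability tending to one over $\theta_0$ as $m\to\infty$, every algorithm has*
$$\mathbb E\,\mathbf R_T\ge c\min\big\{T,\ \sqrt{TA}+\Psi\big\}$$
*on some instance with gap $\gamma$ and $A^*\le A$ that satisfies Assumption 3.3 with uniform $\pi$. In this instance, every arm has at most $q$ clusters, each containing at least $n/(3q)$ users.*

The restriction on $\gamma$ is mild, since $q$ separated values in $[0,1]$ already force $\gamma\le1/(q-1)$.

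For constant noise and $A^*=0$, the two theorems give three regimes. Up to logarithmic factors and the trivial cap $T$, they are as follows.

| Horizon | Minimax regret |
|---|---|
| $T\le nKR^2/\gamma^4$ | $\sqrt R\,(nK)^{1/4}T^{3/4}$ |
| $nKR^2/\gamma^4\le T\le n^2KR^2/(q\gamma^4)$ | $R\sqrt{nKT}/\gamma$ |
| $T\ge n^2KR^2/(q\gamma^4)$ | $\sqrt R\,(qK)^{1/4}T^{3/4}$ |

In the first regime, clustering does not help. In the second, the cost of assigning users to clusters dominates. In the third, $n$ users cost as much as $q$ users. These are worst-case rates over contexts, and dimension-dependent bounds can be smaller when the effective dimension is low.

We next remove both Assumption 3.3 and the linearization. Let $\mathcal F$ be any class of real functions, such as a class of finite-width networks. A *predictor* maps finite sequences of contexts to numbers. Let $H(\alpha)$ be the logarithm of the smallest size of a set of predictors with the following property: for every $g\in\mathcal F$ and every sequence $z_1,\dots,z_{TK}$, some predictor $a$ in the set has $|a(z_1,\dots,z_j)-g(z_j)|\le\alpha$ for all $j$. Define
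$$A'=\inf_{(g_u)\in\mathcal F^n}\sum_{t,i}\Big[(g_{u_t}-h_{u_t})^2+\frac1n\sum_v(g_v-h_v)^2\Big](x_{t,i}).$$

**Theorem 5.3.** *Let an adaptive adversary choose the users and arms, subject to $|\mathcal N_{u_t}(x_{t,i})|\ge n/\bar q$ for all $t,i$ and a known $\bar q\in[1,n]$. Put $k=\lceil\bar q\log(3TK)\rceil$. For each $\epsilon\in(0,\gamma/8]$, there is an algorithm that satisfies, with probability at least $1-\delta$,*
$$\mathbf R_T\lesssim\sqrt{kTA'}+\epsilon T+\sqrt{KT\big(kH(\epsilon)+nH(\gamma/8)+\log(2/\delta)\big)}.$$
*For $\mathcal F=\mathcal F_R$, a suitable $\epsilon$ gives*
$$\mathbf R_T=\widetilde O\Big(\sqrt{\bar qTA'}+\sqrt R\,(\bar qK)^{1/4}T^{3/4}+R\sqrt{nKT}/\gamma\Big).$$

This algorithm enumerates a cover and is not efficient. For $A'=0$, constant noise and $T\ge nKR^2/\gamma^4$, it matches Theorem 5.2 with $\bar q=3q$. Its cluster-size condition is stronger than the condition on the *mean* cluster size in [4]. Remark B.2 shows that the mean condition would not suffice.

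It remains to compare with (1), where
$$S^*_{TK}=\inf_{\|\theta-\theta_0\|_2\le Rm^{-1/4}}\ \frac12\sum_{t,i}\big(f(x_{t,i};\theta)-r_{t,i}\big)^2.$$

**Proposition 5.4.** *Fix the contexts, $L$ and $R$. As $m\to\infty$, we have $S^*_{TK}-\frac12\sum_{t,i}r_{t,i}^2\to0$ in probability. Moreover, with probability at least $1-\delta$,*
$$\sum_t\max_ih_{u_t}(x_{t,i})\le\sqrt{T\sum\nolimits_{t,i}r_{t,i}^2}+\sqrt{T\log(1/\delta)/2}.$$

Hence, for $q\ge2$ and in the wide limit, every policy satisfies (1), including ours. The bound (1) is linear in $T$ as soon as the optimal mean rewards are bounded away from zero.

The improvement does not rest on this scaling of the network. Suppose the ball in $S^*_{TK}$ is replaced by $\mathcal F_R$, and let $\bar S$ be the least expected loss. Then $2\bar S\ge A^*+\sum_{t,i}\mathbb E\zeta_{t,i}^2$. If the noise variances are of order $\sigma^2$, the term $\sqrt{qT\bar S}$ is at least of order $\sqrt{qTA^*}+\sigma T\sqrt{qK}$. Theorem 5.1 removes $q$ from the first summand and replaces the linear second summand by $\iota^2\Psi$.

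## 6 Conclusion

We determined the dimension-free minimax regret of Clustering of Neural Bandits up to logarithmic factors, and attained it by gradient steps on a linearized network. The number of clusters governs the $T^{3/4}$ term, while the number of users governs an unavoidable $\sqrt T$ term. For adaptive adversaries and large clusters, we obtained the same realizable long-horizon rate with an inefficient algorithm. Whether this can be done in polynomial time remains open.

## A Proof Details of Theorem 5.1

Section A.1 splits each gradient iterate into a noise-free part and a small noise part. Section A.2 bounds the large prediction errors of a stage by its load and the impurity of its cells. Section A.3 bounds these two quantities using the preceding user stage. Section A.4 sums over the levels.

We repeatedly use a standard concentration inequality.

**Lemma A.1.** *Let $X_t\in[0,1]$ be a finite adapted sequence with conditional means $\mu_t$. Each of the following fails with probability at most $e^{-\iota}$:*
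$$\sum X_t\le2\sum\mu_t+\iota,\qquad\sum\mu_t\le2\sum X_t+2\iota.$$

*Proof.* On $[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. Hence $\exp\sum(X_t-2\mu_t)$ and $\exp\sum(\mu_t/2-X_t)$ are supermartingales. Apply Markov's inequality. ∎

Let $\mathcal E$ be the event on which Lemma A.3 and all applications of Lemma A.1 below hold. We bound its probability in Section A.4.

If $T_0\ge T$, the theorem is immediate, so assume $T_0<T$. Applying Lemma A.1 to each user's initial arrivals gives $T_0w_u\le2T_0\pi_u+\iota$ and $T_0\pi_u\le2T_0w_u+2\iota$. Therefore
$$w_u/4\le\pi_u\le3w_u\quad(u\in N'),\qquad\pi_u\le6\iota/T_0\quad(u\notin N').\tag{3}$$
One more application shows that at most $12\iota\sqrt{nT}+\iota$ later rounds serve a user outside $N'$. These rounds and the first $T_0$ rounds together cost $O(\iota\sqrt{nT})$. In the rest of this appendix, sums over $t$ range over $t>T_0$.

### A.1 Analysis for user-learner

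**Lemma A.2.** *Let $\|\phi_k\|_2\le1$, $\eta\in(0,1]$, $\theta_1=0$, and $\theta_{k+1}=\theta_k-\eta(\langle\theta_k,\phi_k\rangle-a_k)\phi_k$.*

*(a) For every $\theta^*$,*
$$\sum_k(\langle\theta_k,\phi_k\rangle-a_k)^2\le\frac{2\|\theta^*\|_2^2}\eta+4\sum_k(\langle\theta^*,\phi_k\rangle-a_k)^2.$$

*(b) If $\|\psi\|_2\le1$, then $\langle\theta_{b+1},\psi\rangle=\sum_{k\le b}c_ka_k$, where the $c_k$ do not depend on the targets and $\sum_kc_k^2\le\eta$.*

*Proof.* (a) Let $e_k=\langle\theta_k,\phi_k\rangle-a_k$ and $e_k^*=\langle\theta^*,\phi_k\rangle-a_k$. Then
$$\|\theta_{k+1}-\theta^*\|_2^2-\|\theta_k-\theta^*\|_2^2\le-2\eta e_k(e_k-e_k^*)+\eta e_k^2\le-\tfrac\eta2e_k^2+2\eta(e_k^*)^2.$$
Sum over $k$.

(b) Put $\psi_b=\psi$ and $\psi_{k-1}=(I-\eta\phi_k\phi_k^\top)\psi_k$. Unrolling the recursion gives $c_k=\eta\langle\phi_k,\psi_k\rangle$. Also $\|\psi_{k-1}\|_2^2\le\|\psi_k\|_2^2-\eta\langle\phi_k,\psi_k\rangle^2$. Summing this inequality gives $\sum_kc_k^2\le\eta$. ∎

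Let $\bar\theta_s^v$ undergo the same updates and resets as $\theta_s^v$, but with target $h_{u_t}(x_t)$ in place of $r_t$. This vector is used only in the analysis.

**Lemma A.3.** *With probability at least $1-2PTKne^{-\iota}$, at the start of every round $t$ and for all $s,v,i$,*
$$|\langle\theta_s^v-\bar\theta_s^v,\phi(x_{t,i})\rangle|\le\alpha_s/2.$$

*Proof.* The claim is trivial if $\sigma=0$. Otherwise, implement the sampling in round $t$ with an independent uniform variable $\omega_t$. Fix $s$. Condition on all $(u_t,s_t,\omega_t)$, on the first $T_0$ users, and on the noise in the rounds with $s_t<s$.

The cells and requests of a stage depend only on earlier stages and on its own epoch counter. The counter depends only on its past requests. The vectors of a stage use only rewards from rounds assigned to that stage. By induction on the stage, and on time within each stage, the conditioning therefore determines the whole history of the stages before $s$. It also determines all cells, resets and sampled arms of stage $s$.

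The noise variables observed by stage $s$ remain independent, centered and $\sigma$-sub-Gaussian. By Lemma A.2(b), the inner product in question is a fixed linear combination of them, with squared coefficients summing to at most $\eta_s$. Its absolute value exceeds $\alpha_s/2$ with probability at most $2\exp(-\alpha_s^2/(8\sigma^2\eta_s))\le2e^{-\iota}$. Take a union bound. ∎

### A.2 Analysis for meta-learner

Fix a stage of either type at level $\ell$. We drop its index and write $\epsilon=\epsilon_\ell$. Let $U_{t,i}$, $C_{t,i}(u)$ and $y^u_{t,i}$ be its sets and predictions in round $t$. Let $U^+_{t,i}$ consist of the users in $U_{t,i}$ whom this stage does not halt. Put
$$e_{t,i}^u=y_{t,i}^u-h_u(x_{t,i}),\qquad\tilde e_{t,i}^u=|e_{t,i}^u|\,\mathbf 1\{|e_{t,i}^u|>\alpha\}.$$
Let $M$ be the total load of the stage. Define its *excess error* and its *impurity* by
$$D=\sum_{t,i}\sum_{u\in U^+_{t,i}}w_u(\tilde e^u_{t,i})^2,\qquad W=\sum_{t,i}\sum_{u\in U_{t,i}}w_u\operatorname{avg}_{v\in C_{t,i}(u)}(h_v-h_u)^2(x_{t,i}).$$
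Since the cells partition $U_{t,i}$, every function $F$ satisfies
$$\sum_{u\in U_{t,i}}w_u\operatorname{avg}_{v\in C_{t,i}(u)}F(v)=\sum_{v\in U_{t,i}}w_vF(v).\tag{4}$$

**Lemma A.4.** *On $\mathcal E$, every stage satisfies $D\lesssim\epsilon^2(M+\tau)+A^*+W$.*

*Proof.* Let $g_v\in\mathcal F_R$ attain the minimum for user $v$ in $A^*$. Using the vectors at the start of round $t$, define
$$\beta^u_{t,i}=\operatorname{avg}_{v\in C_{t,i}(u)}\langle\bar\theta^v,\phi(x_{t,i})\rangle-h_u(x_{t,i}),\qquad\xi^u_{t,i}=\operatorname{avg}_{v\in C_{t,i}(u)}(g_v-h_u)^2(x_{t,i}).$$
Both are determined before $u_t$ is drawn, and $\xi^u_{t,i}\le(R+1)^2\le4R^2$.

Lemma A.3 and clipping give $|e|\le\min\{1,|\beta|+\alpha/2\}$. If $|e|>\alpha$, it follows that $|e|\le2|\beta|$. Thus
$$(\tilde e^u_{t,i})^2\le4\min\{1,(\beta^u_{t,i})^2\}.\tag{5}$$

Fix an epoch index $j$. With $t$ ranging over all rounds of that epoch, let
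$$Y_j=\sum_{t,i}\sum_{u\in U^+_{t,i}}w_u\min\{1,(\beta^u_{t,i})^2\},\qquad Y_j'=\sum_{t,i}\sum_{u\in U_{t,i}}w_u\xi^u_{t,i}.$$
If the stage samples arm $i$ in a round $t$ of epoch $j$, set
$$X_t=w(C_{t,i}(u_t))\min\{1,(\beta^{u_t}_{t,i})^2\},\qquad X'_t=w(C_{t,i}(u_t))\,\frac{\xi^{u_t}_{t,i}}{4R^2}.$$
In all other rounds, set $X_t=X_t'=0$. Both variables lie in $[0,1]$.

Apply Lemma A.2(a) to the updates of $\bar\theta^v$ in epoch $j$, with comparator $g_v$. Multiply by $w_v$ and sum over $v$. Jensen's inequality within each cell, together with $\sum_vw_v\le1$, gives
$$\sum_tX_t\le\frac{2R^2}\eta+16R^2\sum_tX_t'.\tag{6}$$

In a round of epoch $j$, given the past, the stage samples the pair $(u,i)$ with probability at most $\pi_u2^{-j}/(P\,w(C_{t,i}(u)))$. Equality holds for $u\in U^+_{t,i}$. By (3), the conditional means of the $X_t$ sum to at least $2^{-j}Y_j/(4P)$. Those of the $X'_t$ sum to at most $3\cdot2^{-j}Y_j'/(4R^2P)$. Lemma A.1 and (6) now give
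$$\frac{2^{-j}Y_j}{4P}\le\frac{4R^2}\eta+\frac{48\cdot2^{-j}Y_j'}P+32R^2\iota+2\iota.$$
Since $\iota\le1/\eta$ and $R\ge1$, (2) yields
$$Y_j\le152\,\epsilon^22^j\tau+192\,Y_j'.$$

Let $J$ be the last epoch. The completed epochs give $(2^J-1)\tau\le M$, so $\sum_{j\le J}2^j\tau\le2M+\tau$. Next, $(g_v-h_u)^2\le2(g_v-h_v)^2+2(h_v-h_u)^2$, so (3) and (4) give $\sum_jY'_j\le8A^*+2W$. Finally, $D\le4\sum_jY_j$ by (5). ∎

### A.3 Bridging the two learners

We mark the user and meta stages of a level by the subscripts $\mathsf u$ and $\mathsf m$. A user stage has singleton cells, so $W_{\mathsf u}=0$.

At a meta stage, $U_{t,i}$ equals the set $U^+_{t,i}$ of the preceding user stage, whose accuracy is $\gamma/8$. Call a meta cell *genuine* if the user stage predicted at least one of its members to within $\gamma/8$. Call it *spurious* otherwise.

**Lemma A.5.** *At a meta stage:*

*(a) $W_{\mathsf m}\le16D_{\mathsf u}$.*

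*(b) Arm $x_{t,i}$ has at most $2q_{t,i}$ genuine cells.*

*(c) The total weight of the spurious cells, over all rounds and arms, is at most $D_{\mathsf u}/\epsilon^2$.*

*Proof.* Fix an arm. Write $h_u$ for its mean reward and $e_u,\tilde e_u$ for the errors of the user stage.

(a) If $u$ and $v$ share a cell, then
$$|h_u-h_v|\le\gamma/4+|e_u|+|e_v|\le\gamma/2+\tilde e_u+\tilde e_v.$$
If $h_u\ne h_v$, the gap gives $\gamma/2\le|h_u-h_v|/2$, so $|h_u-h_v|\le2(\tilde e_u+\tilde e_v)$. In either case, $(h_u-h_v)^2\le8(\tilde e_u^2+\tilde e_v^2)$. Sum this inequality using (4).

(b) The accurate predictions for one true cluster lie in an interval of length $\gamma/4$, which meets at most two bins.

(c) Every member of a spurious cell has $\tilde e_u>\gamma/8>\epsilon$. ∎

**Lemma A.6.** *The loads satisfy*
$$M_{\mathsf u}\le5\sqrt{\tau_{\mathsf u}nKT},\qquad M_{\mathsf m}\le5\sqrt{2\tau_{\mathsf m}qKT}+D_{\mathsf u}/\epsilon^2.$$

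*Proof.* We have $\min\{1,\sum_i\rho_i^u\}\le\sum_i\min\{1,\rho_i^u\}$. Hence, in epoch $j'$, the load of a round is at most the sum of $\min\{w(C),2^{-j'}\}$ over all its arms and cells $C$.

For a user stage, put $Q=nKT$ and $E=0$. For a meta stage, put $Q=2qKT$ and $E=D_{\mathsf u}/\epsilon^2$. By Lemma A.5, for any integer $j\ge0$, the epochs with index at least $j$ have total load at most $2^{-j}Q+E$.

A round has load at most one, so epoch $j'$ has load at most $2^{j'}\tau+1\le2^{j'+1}\tau$. Therefore
$$M\le2\tau(2^j-1)+2^{-j}Q+E.$$
Take the least $j\ge0$ with $2^j\ge\sqrt{Q/\tau}$. Then $2^j-1\le2\sqrt{Q/\tau}$, so $M\le5\sqrt{\tau Q}+E$. ∎

### A.4 Main proof

Call level $\ell$ *costly* in round $t$ if $u_t$ enters it live and one of the following occurs:

- A stage of the level halts $u_t$ or samples an arm.
- The user is not halted, and the last stage errs by more than $\epsilon_\ell$ on one of the user's candidate arms.

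Let $B_\ell$ be the number of rounds in which level $\ell$ is costly.

**Step 1: regret in terms of costly levels.** Suppose $u_t\in N'$ and no level up to $\ell$ is costly. By induction on the level, an optimal arm survives level $\ell$, and every surviving arm is within $4\epsilon_\ell$ of optimal. If $\ell$ is instead the first costly level, the played arm was a candidate on entering that level. Its regret is at most $4\epsilon_{\ell-1}=8\epsilon_\ell$, where $\epsilon_0=1$. Hence, for every $k\in\{0,\dots,\Lambda\}$,
$$\mathbf R_T\le O(\iota\sqrt{nT})+4\epsilon_kT+8\sum_{\ell\le k}\epsilon_\ell B_\ell.\tag{7}$$

**Step 2: counting costly rounds.** Given the past and $u_t=u$, a stage halts $u$ or samples with probability at most $\min\{1,\sum_i\rho_i^u\}$. By (3) and Lemma A.1,
$$B_\ell\le6\big(M_{\mathsf u}+M_{\mathsf m}+D_{\rm last}/\epsilon_\ell^2\big)+\iota,$$
where $D_{\rm last}$ belongs to the last stage of the level. Here and below, meta terms are omitted if the level has no meta stage. Lemmas A.4–A.6 and $\iota\le\tau_{\mathsf u}$ give
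$$B_\ell\lesssim\sqrt{\tau_{\mathsf u}nKT}+\sqrt{\tau_{\mathsf m}qKT}+\tau_{\mathsf u}+\tau_{\mathsf m}+A^*/\epsilon_\ell^2.$$

The additive $\tau$ terms can be dropped. If $\tau\le T$, the corresponding square root is at least $\tau$. If $\tau>T$, that square root already exceeds $T\ge B_\ell$.

By (2) and $P\lesssim\iota$, we have $\epsilon_\ell\sqrt{\tau_s}\lesssim\iota R(1+\sigma/\alpha_s)$. Using $q\le n$, we obtain
$$\epsilon_\ell B_\ell\lesssim\iota R\sqrt{nKT}\Big(1+\frac\sigma{\max\{\epsilon_\ell,\gamma\}}\Big)+\frac{\iota\sigma R\sqrt{qKT}+A^*}{\epsilon_\ell}.$$

**Step 3: choosing the cutoff.** Given $\epsilon\in[T^{-1/2},1]$, choose $k$ in (7) with $\epsilon/2<\epsilon_k\le\epsilon$. Then
$$\mathbf R_T\lesssim\epsilon T+\frac{A^*+\iota\sigma R\sqrt{qKT}}\epsilon+\iota^2R\sqrt{nKT}\Big(1+\frac\sigma{\max\{\epsilon,\gamma\}}\Big).$$
This inequality also holds trivially for $\epsilon>1$. Taking $\epsilon^2=(1+A^*+\sigma R\sqrt{qKT})/T$ gives
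$$\mathbf R_T\lesssim\sqrt{TA^*}+\iota\Psi_q+\iota^2R(1+\sigma/\gamma)\sqrt{nKT}.$$
Taking $\epsilon^2=(1+A^*+\sigma R\sqrt{nKT})/T$ gives
$$\mathbf R_T\lesssim\sqrt{TA^*}+\iota^2\big(\Psi_n+R\sqrt{nKT}\big).$$
The smaller of these two bounds implies the claim.

**Step 4: the probability of $\mathcal E$.** We used Lemma A.1 at most $2n+1$ times for arrivals, $2PT$ times for epochs, and $\Lambda$ times in Step 2. Together with Lemma A.3, the failure probability is at most
$$(2n+1+2PT+\Lambda+2PTKn)\,e^{-\iota}\le10nKT^2e^{-\iota}=\delta.\qquad∎$$

## B Proof Details of Theorem 5.2

### B.1 A family of hard instances

Fix $\Delta\in(0,1/4]$, an integer $Z\ge1$, and $G$ disjoint groups of users. Each group $\Gamma$ has arrival probability $\pi(\Gamma)\in[1/(5G),2/G]$ and a base value $\mu_\Gamma\in[1/4,3/4]$. Put
$$\lambda=\min\{1,4\Delta/\sigma\},\qquad J=\Big\lceil4\lambda\sqrt{T/(GZK)}\Big\rceil,$$
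with $\lambda=1$ if $\sigma=0$.

There are $Z$ *blocks*, each containing $J$ *menus*. A menu consists of one safe arm, shared by all menus, and $K-1$ risky arms of its own. Each round offers a uniformly random menu, independently of everything else.

Independently for each group and block, with probability $1/2$ no arm is special. Otherwise, one of the block's $F=J(K-1)$ risky arms is chosen uniformly to be *special* for that group. For users in $\Gamma$, the mean reward is

- $\mu_\Gamma+\Delta/2$ on the safe arm,
- $\mu_\Gamma+\Delta$ on special arms,
- $\mu_\Gamma$ on all other arms.

If $\Delta\le\sigma/4$, their rewards on risky arms take the two values $\mu_\Gamma\pm\sigma/2$. All other rewards are deterministic. The rewards of users outside the groups do not depend on the special arms. Thus all rewards lie in $[0,1]$, and the noise is $\sigma$-sub-Gaussian.

**Lemma B.1.** *Averaged over this family, every algorithm has expected regret at least $\Delta T/(40J)$.*

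*Proof.* Fix a group and a block, and condition on the special arms of all other pairs. Let $\mathbb P_0$ be the law of the interaction when this pair has no special arm. Let $\mathbb P_a$ be the law when arm $a$ is special. The group visits each menu $\nu=\pi(\Gamma)T/(ZJ)$ times in expectation. Let $N_a$ count the group's pulls of $a$, and let $x=\sum_a\mathbb E_0N_a$, where $a$ ranges over the block's risky arms.

First,
$$\mathrm{TV}(\mathbb P_0,\mathbb P_a)\le\lambda\sqrt{\mathbb E_0N_a}.$$
If $\Delta\le\sigma/4$, this follows from the chain rule, Pinsker's inequality, and $\mathrm{kl}(\frac12,\frac12+\frac\Delta\sigma)\le\frac{16\Delta^2}{3\sigma^2}$. Otherwise $\lambda=1$, and the two processes can be coupled until the group first pulls $a$. The distance is then at most $\mathbb P_0(N_a\ge1)\le\sqrt{\mathbb E_0N_a}$.

The user and menu of a round are independent of the past. Given that the group visits the menu of $a$, the probabilities of pulling $a$ under the two laws therefore differ by at most their total variation distance. Summing over rounds and averaging over $a$ gives
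$$\frac1F\sum_a\mathbb E_aN_a\le\frac xF+\nu\lambda\sqrt{\frac xF}.$$

Under $\mathbb P_0$, each risky pull costs $\Delta/2$. Under $\mathbb P_a$, each visit to the menu of $a$ that misses $a$ costs at least $\Delta/2$. The regret from this group and block is thus at least
$$\frac\Delta4\Big[x+\frac1F\sum_a(\nu-\mathbb E_aN_a)\Big].$$
Both summands are nonnegative. If $x\ge\nu$, the expression is at least $\Delta\nu/4$. If $x<\nu$, it is at least $\frac{\Delta\nu}4(1-\lambda\sqrt{\nu/F})\ge\Delta\nu/8$, because
$$\frac{\lambda^2\nu}F\le\frac{4\lambda^2T}{GZKJ^2}\le\frac14.$$
Sum over blocks and groups, using $\sum_\Gamma\pi(\Gamma)\ge1/5$. ∎

By averaging, some fixed menu sequence and some fixed choice of special arms attain this bound.

### B.2 Main proof

Use distinct coordinate vectors as arms. Only four parameter choices occur below, so a sufficiently large $d$ accommodates them all. By Lemma D.1, with probability tending to one, the Gram matrix $\mathbf G$ of their features satisfies $\mathbf G\succeq\kappa(I+\mathbf 1\mathbf 1^\top)$. Set $R_0=\max\{1,\sqrt{2/\kappa}\}$. In this subsection, implicit constants may depend on $\kappa$.

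A vector of values $h=v+\mu\mathbf 1$ is realized by a parameter of squared norm
$$h^\top\mathbf G^{-1}h\le(\|v\|_2^2+\mu^2)/\kappa.\tag{8}$$
Indeed, let $B=[\,I\ \ \mathbf 1\,]$. Then $h=B(v;\mu)$, $\mathbf G\succeq\kappa BB^\top$, and $B^\top(BB^\top)^{-1}B\preceq I$.

In the first two constructions below, take $Z=\lfloor\kappa R^2/(2\Delta^2)\rfloor\ge\kappa R^2/(4\Delta^2)$. Every user will have $0\le\mu\le3/4$ and $\|v\|_2^2\le(Z+\frac14)\Delta^2$. Hence $\|v\|_2^2+\mu^2\le1+Z\Delta^2\le\kappa R^2$, and (8) gives $A^*=0$. Lemma B.1 becomes
$$\mathbb E\,\mathbf R_T\gtrsim\min\big\{\Delta T,\ R(1+\sigma/\Delta)\sqrt{GKT}\big\}.\tag{9}$$
Terms of the theorem that vanish because $\sigma=0$ or $A=0$ need no construction.

**The cost of clusters.** Split the users into $G=q$ groups whose sizes differ by at most one. Take $\Delta=\min\{1/4,\Psi_q/T\}$.

- If $\Delta\ge\gamma$, give every group the base value $1/4$. Each arm then has at most two mean values, which are $\Delta$ apart.
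- If $\Delta<\gamma$, use the base values $1/4+2\gamma j$ for $j=0,\dots,q-1$. Different groups then differ by more than $\gamma$ on every arm.

In both cases the gap holds, there are at most $q$ clusters, and each has at least $n/(2q)$ users. Since $\Psi_q^2=T\sigma R\sqrt{qKT}$, (9) gives $\mathbb E\,\mathbf R_T\gtrsim\min\{T,\Psi_q\}$.

**The cost of users.** Take $G=\lfloor n/3\rfloor\ge n/5$ singleton groups with base value $1/4$, and let $\Delta\in[\gamma,1/4]$. Split the remaining users into two sets of size at least $G$. On all risky arms, the first set has reward $1/4$ and the second has reward $1/4+\Delta$. On the safe arm, both have reward $1/4+\Delta/2$.

Each risky arm has exactly two clusters, separated by $\Delta\ge\gamma$. Each contains at least $n/5\ge n/(3q)$ users. The safe arm has one cluster.

Taking $\Delta=1/4$ in (9) gives a lower bound of order $\min\{T,R\sqrt{nKT}\}$. Taking $\Delta$ to be the point of $[\gamma,1/4]$ nearest to $\Psi_n/T$ gives one of order
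$$\min\big\{T,\ \Psi_n,\ \sigma R\sqrt{nKT}/\gamma\big\}.$$

**The cost of approximation.** Put all users in one group with base value $1/4$. Take $\Delta=\min\{1/4,\sqrt{A/(2T)}\}$ and $Z=16T$, so that $J=1$. By (8), some function in $\mathcal F_R$ equals $1/4$ on all arms. Its squared error is at most $5\Delta^2/4$ per round, so $A^*\le A$. Lemma B.1 gives $\mathbb E\,\mathbf R_T\gtrsim\min\{T,\sqrt{TA}\}$.

The largest of these four lower bounds is at least a constant times $\min\{T,\sqrt{TA}+\Psi\}$. ∎

**Remark B.2.** If the arms may depend on the user, a large mean cluster size does not suffice. Take $G=n$ singleton groups with base value $1/4$. Give each user $u$ a private copy of the arms, worth zero to everyone else. Let the copy $x$ have features $(e_u+e_x)/\sqrt2$, where all the $e_u$ and $e_x$ are orthonormal. Each arm has two clusters with gap at least $1/4$, and (8) holds on each user's copy with $\kappa=1/2$.

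Now, with probability $1/2$ in each round, offer instead arms with further orthogonal features that are worth zero to everyone. The mean size of the served cluster is $(n+1)/2$. Yet the proof of Lemma B.1 applies with $\pi(\Gamma)=1/(2n)$, and for $R\ge2$, (9) gives a lower bound of order $\min\{T,\Psi_n\}$.

## C Proof Details of Theorem 5.3

We use the following guarantee for Exp4.P [6, Theorem 2]. Suppose rewards lie in $[0,1]$, the $E$ experts include the uniform one, and $\log(E/\delta)\le KT$. Then, with probability at least $1-\delta$, the algorithm's total reward is at least that of every expert minus $6\sqrt{KT\log(E/\delta)}$.

**The algorithm.** List the offered arms in order as one sequence of length $TK$. A policy consists of a predictor $a_u$ from the $\gamma/8$-cover for each user, and $k$ predictors $b_1,\dots,b_k$ from the $\epsilon$-cover. It scores an arm by the value among $b_1,\dots,b_k$ that is nearest to $a_{u_t}$, and it plays an arm of highest score. Ties are broken by index. The logarithm of the number of policies is $nH(\gamma/8)+kH(\epsilon)$.

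Run Exp4.P on these policies and the uniform expert, with confidence $\delta/2$. If its size condition fails, the claimed bound is trivial. Otherwise, apply the Azuma–Hoeffding inequality to the learner and to every policy, and take a union bound. With probability at least $1-\delta$, the regret $\mathbf R_T$ exceeds that of each policy on the realized sequence by at most a constant times
$$\sqrt{KT\big(nH(\gamma/8)+kH(\epsilon)+\log(2/\delta)\big)}.$$

**A good policy exists.** Fix the realized sequence and any $(g_u)\in\mathcal F^n$. Let $A(g)$ be the sum in the definition of $A'$. Draw users $v_1,\dots,v_k$ independently and uniformly.

The probability that they miss some cluster $\mathcal N_{u_t}(x_{t,i})$ is at most $TKe^{-k/\bar q}\le1/3$. By Markov's inequality, their total squared approximation error exceeds twice its mean with probability at most $1/2$. Fix a draw for which neither event occurs, and put
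$$\Delta_{t,i}=\max_{v\in\{u_t,v_1,\dots,v_k\}}|g_v(x_{t,i})-h_v(x_{t,i})|.$$
Then $\sum_{t,i}\Delta_{t,i}^2\le2kA(g)$. Choose the policy in which $a_u$ approximates $g_u$ and $b_j$ approximates $g_{v_j}$ on the realized sequence.

Fix an offered arm, and write $h$ for its mean under $u_t$ and $\Delta=\Delta_{t,i}$. We have $|a_{u_t}-h|\le\gamma/8+\Delta$. Some representative lies in the served cluster, so the selected value $b_j$ satisfies $|b_j-a_{u_t}|\le\gamma/4+2\Delta$. Consequently,
$$|b_j-h|\le3\gamma/8+3\Delta,\qquad|h_{v_j}-h|\le\gamma/2+4\Delta.$$
If $h_{v_j}=h$, the score error is at most $\epsilon+\Delta$. Otherwise the gap forces $\gamma\le8\Delta$, and the score error is at most $6\Delta$. The regret of this policy is therefore at most
$$2\epsilon T+12\sum_t\max_i\Delta_{t,i}\le2\epsilon T+12\sqrt{2kTA(g)}.$$
Taking the infimum over $g$ proves the first claim.

**The class $\mathcal F_R$.** Given $\|\theta^*\|_2\le R$, start from $\theta=0$ and process $z_1,\dots,z_{TK}$ in order. While $|\langle\theta-\theta^*,\phi(z_j)\rangle|>\alpha$, add $\pm\alpha\phi(z_j)$ to $\theta$, with the sign that reduces the error. Then predict $\langle\theta,\phi(z_j)\rangle$.

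Each update decreases $\|\theta-\theta^*\|_2^2$ by at least $\alpha^2$, so there are at most $R^2/\alpha^2$ updates. The list of their indices and signs specifies a predictor without reference to $\theta^*$. Hence $H(\alpha)\le(R/\alpha)^2\log(2TK+1)$. Taking $\epsilon=\min\{\gamma/8,(\bar qKR^2/T)^{1/4}\}$ and using $\bar q\le n$ proves the second claim. ∎

## D Connections with the Neural Tangent Kernel

**Lemma D.1.** *There is $\kappa>0$, depending only on $L$, such that the following holds for every fixed $d$. With probability tending to one as $m\to\infty$, the Gram matrix of $\phi(e_1),\dots,\phi(e_d)$ is at least $\kappa(I+\mathbf 1\mathbf 1^\top)$.*

*Proof.* For unit vectors $x,x'$, put $\Sigma^0=\langle x,x'\rangle$. For standard Gaussians $a,b$ with correlation $\Sigma^{l-1}$, define
$$\Sigma^l=2\,\mathbb E[\mathrm{ReLU}(a)\mathrm{ReLU}(b)],\qquad\dot\Sigma^l=2\,\mathbb P(a>0,b>0).$$
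The NTK convergence theorem [16, 2], in the normalization of [7], states that $\langle\nabla f(x;\theta_0),\nabla f(x';\theta_0)\rangle$ converges in probability to
$$\Sigma^{L-1}+\frac12\sum_{l=1}^{L-1}\Sigma^{l-1}\prod_{j=l}^{L-1}\dot\Sigma^j.$$

For $x=x'$, the limit is $(L+1)/2<L$. For orthogonal inputs, all factors lie in $[0,1]$, the first term is positive, and the summand $l=1$ vanishes. The limit is then a number $b_L\in(0,L/2]$.

Thus $\phi(e_i)=\nabla f(e_i;\theta_0)/\sqrt L$ for all $i$, with probability tending to one. The limiting Gram matrix is at least $L^{-1}\min\{1/2,b_L\}(I+\mathbf 1\mathbf 1^\top)$. Take $\kappa=\min\{1/2,b_L\}/(2L)$. ∎

**Proof of Proposition 5.4.** By the standard bound for Gaussian matrices, with probability tending to one every layer of $\theta_0$ has operator norm at most $3$. Once $Rm^{-1/4}\le1$, every layer of every $\theta$ in the ball has norm at most $4$. Replacing the layers one at a time gives
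$$|f(x;\theta)-f(x;\theta_0)|\le L\,4^{L-1}Rm^{-1/4}.$$
Given hidden layers of norm at most $3$, the value $f(x;\theta_0)$ is a centered Gaussian with variance at most $9^{L-1}/m$. Hence $f(x_{t,i};\theta)\to0$ in probability, uniformly over the ball and the $TK$ contexts. This proves the first claim.

For the second claim, let $r_t^*$ be the reward of an optimal arm in round $t$. By the Azuma–Hoeffding inequality, with probability at least $1-\delta$,
$$\sum_t\max_ih_{u_t}(x_{t,i})\le\sum_tr_t^*+\sqrt{T\log(1/\delta)/2}.$$
The Cauchy–Schwarz inequality gives $\sum_tr_t^*\le\sqrt{T\sum_{t,i}r_{t,i}^2}$. ∎
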